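# Cross-Entropy Is All You Need When Perplexity Exceeds Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory explains linear representations in classifiers that reproduce the true posterior. This requires as many features as latent variables, whereas the superposition hypothesis says that networks have fewer. We determine what cross-entropy learns without this requirement, in the high-dimensional cluster-centric model of Reizinger et al. (2025). The encoder and the head are arbitrary, subject to a polynomial bound on the logits. There is a sharp transition where the width of the representation crosses the *perplexity* of the labels. Below it, the best classifier is asymptotically principal component analysis of the ground-truth cluster vectors, and every near-optimal classifier is approximately linear in the latents. This holds even when the bottleneck keeps the loss a diverging number of nats above the Bayes risk. Above it, features exactly uncorrelated with the latents asymptotically reach the Bayes risk, and narrow linear encoders are suboptimal. The positive result extends to sparse latents with a continuum of random classes. There it derives, from the loss, the compressed linear code that theories of superposition assume.

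## 1 Introduction

Latent factors can often be read linearly from neural representations (Mikolov et al., 2013; Park et al., 2023), and networks appear to store more such factors than they have dimensions (Elhage et al., 2022). Reizinger et al. (2025) proposed that the cross-entropy loss is responsible. For von Mises–Fisher (vMF) clusters in a $d$-dimensional latent space, they proved that an exactly optimal classifier of width $d$ inverts the data generating process (DGP) up to a linear map.

That proof begins by equating the model with the true posterior. A classifier of width $k<d$ cannot satisfy this equation, so the argument says nothing about the regime of superposition. The obstacle is real: Zhou & Klindt (2026) showed that exact minimizers are generically nonlinear when $k<d$. What remains open is whether this nonlinearity is a small correction or the dominant effect.

We show that both occur, and that one measurable quantity separates the two cases. It is the label perplexity $\mathcal P=e^{H(c\mid x)}$, the effective number of classes that remain plausible given the input. Our **contributions** are:

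- For widths polynomially below $\mathcal P$, we compute the optimal loss and prove that all near-optimal classifiers linearly represent a near-principal subspace of the latents (Thm. 1).
- For widths polynomially above $\mathcal P$, we prove that both conclusions fail (Thm. 2). The threshold exponent is therefore sharp.
- We extend the positive result to a broad class of latent distributions, including sparse ones (Thm. 3).

## 2 Background

**Identifiability at and near the Bayes optimum.** Linear identifiability is known for many discriminative objectives when the model fits the relevant conditional distribution exactly (Hyvärinen & Morioka, 2016; Roeder et al., 2021; Zimmermann et al., 2021; Reizinger et al., 2025). Zhou & Klindt (2026) also recover sparse latents from a narrow representation, provided the true logits already have rank at most the width. Nielsen et al. (2025) showed that a small KL divergence need not make two representations similar. Nielsen et al. (2026) obtained a positive result whose constant is inversely proportional to the smallest class probability. In our DGP that constant is $e^{\Omega(\sqrt d)}$. These results require a vanishing KL divergence, whereas ours allows it to diverge. Klindt et al. (2026) use Hermite expansions to prove approximate identifiability for a quadratic objective on whitened features.

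**The softmax bottleneck.** Width limits the rank of the logit matrix (Yang et al., 2018). When input and label are nearly independent, cross-entropy is nearly quadratic and its optimum is a truncated singular value decomposition (Huang et al., 2019). Our labels may carry $\Theta(\log d)$ nats, so that expansion is unavailable. In the other direction, narrow heads can represent sparse predictions (Hsu et al., 2009; Basri & Jacobs, 2026; Zucchet et al., 2026), and Thm. 2 builds on this idea. Thm. 1 supplies the converse: until the plausible classes fit into the width, no nonlinear code helps.

## 3 Theory

**Motivation.** A narrow encoder could spend its dimensions on a few latent directions, or on a nonlinear code for all of them. We ask:

> *When does cross-entropy make the linear choice, although no available model fits the data?*

**Results overview.** §3.1 defines the DGP and §3.2 states the two sides of the transition. §3.3 treats sparse latents, and §3.4 gives the resulting phase diagram. All proofs are in the appendices.

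### 3.1 Setup

Fix $A\ge1$ and $\alpha\in(0,1]$. In every theorem, $\eta,C>0$ are constants depending only on $(A,\alpha)$, and $d$ is sufficiently large in terms of $(A,\alpha)$.

**Assumptions 1** (cluster-centric DGP in high dimension).

1. There are $K\le d^A$ equally likely classes. Their unit cluster vectors $v_c\in\mathbb R^d$ satisfy $|\langle v_c,v_{c'}\rangle|\le\varrho$ for $c\ne c'$.
2. Given $c$, the latent $z\in\mathbb S^{d-1}$ has density proportional to $e^{\kappa\langle v_c,z\rangle}$. The signal strength $r=\kappa/\sqrt d$ satisfies $1\le r^2\le A\log d$.
3. The observation is $x=g(z)$, with $g$ continuous and injective.
4. The width satisfies $k\le K$ and $k\varrho^4\le d^{-\alpha}$.

The cluster vectors are deterministic. If they are drawn uniformly, then $\varrho=O(\sqrt{\log d/d})$ with high probability, and the last inequality allows widths up to $d^{2-2\alpha}$.

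**Classifiers.** A classifier of width $k$ consists of a measurable encoder $f(x)\in\mathbb R^k$ and head vectors $w_c\in\mathbb R^k$. It predicts $Q(c\mid x)\propto e^{\langle w_c,f(x)\rangle}$ and has loss
$$\mathcal L=\mathbb E[-\log Q(c\mid x)].$$
The Bayes risk is $H(c\mid x)=\log\mathcal P$.

Write $L(z,c)=\log(KQ(c\mid x))$. We call the classifier **$B$-bounded** if
$$\big(\mathbb E|L(z,c')|^{\log d}\big)^{1/\log d}\le B,$$
where $c'$ is a uniform class independent of $z$. We allow any $B$ with $(\log d)^2\le B\le d^\eta$. For comparison, the Bayes classifier is $O(\log d)$-bounded. A mean-square conclusion needs some such condition, because features can be made huge on a tiny set at almost no cost in loss.

**The linear benchmark.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\frac{r^2}{K}\sum_cv_cv_c^\top$, with $\lambda_i=0$ for $i>d$. Put
$$\mathcal L_k=\log K-\tfrac12(\lambda_1+\dots+\lambda_k).$$

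### 3.2 Main result: perplexity is the threshold for linear representations

**Theorem 1** (width below perplexity). *Let Assumptions 1 hold and let $k\le d^{-\alpha}\mathcal P$.*

*(a) The infimum of $\mathcal L$ over $B$-bounded classifiers of width $k$ is within $d^{-\eta}$ of $\mathcal L_k$. An encoder that is affine in $z$ achieves $\mathcal L\le\mathcal L_k+d^{-\eta}$.*

*(b) Suppose such a classifier has $\mathcal L\le\mathcal L_k+\delta$ with $\delta\ge0$, and put $\delta'=(\log d)^CB\delta+d^{-\eta}$. Then there is an orthogonal projection $\Pi$ of rank at most $k$ such that*
$$\operatorname{tr}(\Pi\Sigma)\ge\lambda_1+\dots+\lambda_k-2\delta-d^{-\eta},$$
$$\mathbb E_z\operatorname{Var}_{c\sim\mathrm{Unif}}\Big[\langle w_c,f(x)\rangle-\kappa\langle v_c,\Pi z\rangle+\tfrac{r^2}2|\Pi v_c|^2\Big]\le\delta'.$$

*(c) If moreover $\operatorname{Cov}_c(v_c)\succeq I/(Ad)$, there are a matrix $M$ and a vector $b$ with*
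$$\mathbb E|Mf(x)+b-\Pi z|^2\le\delta'.$$
*For $k\ge d$, this holds with $z$ in place of $\Pi z$.*

Part (b) says that everything the softmax reads from the representation is nearly affine in $z$. The variance is over all classes, including the implausible ones that barely affect the loss. Part (c) says that a linear probe recovers the retained latents.

**Theorem 2** (width above perplexity). *Let Assumptions 1 hold and let $k\ge d^{\alpha}\mathcal P$.*

*(a) Some $(\log d)^2$-bounded classifier of width $k$ has $\mathcal L\le\log\mathcal P+d^{-\eta}$ and $\operatorname{Cov}(f(x),z)=0$. No affine probe of its features has positive $R^2$.*

*(b) If $k\le d/2$, every $B$-bounded classifier whose encoder is affine in $z$ has $\mathcal L\ge\mathcal L_k-d^{-\eta}$.*

**Intuition.** Expand each class likelihood in polynomials of $z$. The linear terms of all classes lie in a common $d$-dimensional space, so one feature serves many classes. Terms of degree two and above are spread over too many directions for $k$ features to capture.

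The high-degree terms need a separate argument, because they are large: they record which classes are plausible for the input. Once their low-degree part is removed, they behave like a random sample of about $\mathcal P$ classes. If $\mathcal P\gg k$, a $k$-dimensional family of logit vectors looks the same on that sample as on all classes. The classifier can then neither exploit the sample nor hide nonlinear behavior outside it. If $\mathcal P\ll k$, it can simply store the sample.

### 3.3 Sparse latents and superposition

The argument is symmetric in classes and latents. Let $z\in\mathbb R^d$ now have a general distribution, and let $x=g(z)$ as before. Index the classes by vectors $v$ with base measure $\gamma=\mathcal N(0,I_d)$, and let the label have density $e^{\langle z,v\rangle-|z|^2/2}$ relative to $\gamma$. This is the many-class limit of a softmax with random class vectors, as in Arora et al. (2016).

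A classifier has log-density
$$L(z,v)=\langle w(v),f(x)\rangle-\log\int e^{\langle w(v'),f(x)\rangle}\,d\gamma(v'),$$
with $w$ and $f$ measurable. Boundedness is defined as before, using an independent $v\sim\gamma$. Let $\mathcal E$ be the cross-entropy in excess of the Bayes risk.

**Theorem 3** (linear codes for general latents). *Let $k\le d$ and $|z|\le r$, where $1\le r^2\le A\log d$. For an independent copy $z'$ and some integer $2\le j\le A$, suppose that*
$$k\,\mathbb E\langle z,z'\rangle^4\le d^{-\alpha},\qquad k\,e^{r^2/2}\,\mathbb E\langle z,z'\rangle^{2j}\le d^{-\alpha}.$$
*Let $\mathcal E_k=\frac12\sum_{i>k}\lambda_i(\mathbb Ezz^\top)$. The infimum of $\mathcal E$ over $B$-bounded classifiers of width $k$ lies in $[\mathcal E_k-d^{-\eta},\mathcal E_k]$.*

*If such a classifier has $\mathcal E\le\mathcal E_k+\delta$, there are an orthogonal projection $\Pi$ of rank at most $k$ and a matrix $M$ with $\frac12\mathbb E|z-\Pi z|^2\le\mathcal E_k+\delta+d^{-\eta}$ and*
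$$\mathbb E|Mf(x)-\Pi z|^2\le\mathbb E_z\mathbb E_{v\sim\gamma}\big(L(z,v)-\langle\Pi z,v\rangle+\tfrac12|\Pi z|^2\big)^2\le\delta'.$$

For example, let $z$ have $s$ nonzero entries $\pm r/\sqrt s$, with uniformly random support and signs. The overlap of two supports has $i$-th factorial moment at most $(s^2/d)^i$. Khintchine's inequality therefore gives
$$\mathbb E\langle z,z'\rangle^{2j}\le C_jr^{4j}\big(s^{2-2j}/d+d^{-j}\big).$$
So the hypotheses hold, for suitable $(A,\alpha)$, whenever $s\ge d^a$ for a fixed $a>0$. They are preserved when $z$ is multiplied by any contraction. The optimal subspace then need not be aligned with the sparse coordinates, and $d$ sparse factors are stored linearly in $k<d$ dimensions.

### 3.4 The phase diagram of classification with cross-entropy

Take $K=d^a$ uniformly random cluster vectors and $r^2=2\theta\log d$, with $a>1$ and $0<\theta<a$. Take $k=\lfloor d/2\rfloor$. By Lemma 4, $\mathcal P=d^{a-\theta+o(1)}$, and with high probability every $\lambda_i$ with $i\le d$ equals $(1+o(1))r^2/d$. Thms. 1 and 2 give the following.

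| | $a-\theta>1$ | $a-\theta<1$ |
|---|---|---|
| Share of $I(c;x)$ captured by the best encoder | $\frac12+o(1)$ | $1-o(1)$ |
| Share captured by the best affine encoder | $\frac12+o(1)$ | at most $\frac12+o(1)$ |
| Near-optimal features | always nearly linear | never affine |
| Linear probe | recovers $\Pi z$ | can have $R^2=0$ |

The transition occurs while the posterior is still spread over about $d$ classes, long before the labels become deterministic.

## 4 Discussion

**Limitations.** The results are asymptotic, and the exponent $\eta$ is small. For isotropic cluster vectors, the additive errors make Thm. 1 informative only when $k/d$ exceeds roughly $d^{-\eta}$. We do not treat the window $k=\mathcal Pd^{o(1)}$, logits beyond $d^\eta$, or optimization. Thm. 3 uses a continuum of classes and does not assert that individual sparse factors can be decoded. We report no experiments.

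**Implications for Deep Learning.** In this model, linear structure comes from ambiguity in the labels. When a task's perplexity is far below the width, a nearly optimal loss does not explain linear representations, and the architecture or the optimizer must contribute. The simulations of Reizinger et al. (2025) agree qualitatively: recovery deteriorates with higher concentration, fewer classes and larger dimension. Their dimensions are too small to test the asymptotics.

**Conclusion.** Fitting the posterior is not necessary for approximate linear identifiability, and nearly fitting it is not sufficient. In the cluster-centric DGP, the deciding comparison is between width and perplexity.

**Future Work.** The main open questions are the behavior inside the critical window, the removal of the logit bound from Thm. 1(a), and which solution gradient descent selects above the threshold.

## A Low-rank approximation under cross-entropy

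### A.1 Conventions and dispersed vectors

We write $\Lambda$ for any factor at most $(\log d)^{O(1)}$, and $\varepsilon$ for any quantity of absolute value at most $d^{-\Omega(1)}$. Both may change from line to line, so $\Lambda\varepsilon=\varepsilon$. Implied constants depend only on $(A,\alpha)$, never on $B$. Put
$$q=\tfrac12\log d,\qquad p_u(y)=e^{\langle u,y\rangle-|u|^2/2},\qquad\psi(s)=e^s-1-s.$$
A function of $(u,y)$ has *rank at most $m$* if it is a sum of $m$ products of a function of $u$ and a function of $y$.

**Lemma 1** (negligible weights). *On any probability space, let $\|G\|_q\le1$ and $\|\omega\|_2\le d^{O(1)}$. Then $\mathbb E[|\omega|G^2\mathbf 1_{|G|>\log d}]=\varepsilon$. If also $\|\omega\|_1=\varepsilon$, then $\mathbb E[|\omega|(1+G^2)]=\varepsilon$.*

*Proof.* The event $|G|>\log d$ has probability at most $(\log d)^{-q}$, which is smaller than every power of $1/d$. Hölder's inequality bounds the first expectation by $\|\omega\|_2\|G\|_8^2(\log d)^{-q/4}$. Off that event, $1+G^2\le\Lambda$. ∎

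**Correctors.** Fix $J$ and let $t\sim\mathcal N(0,1)$. For any reals $M_0,\dots,M_J$, there is a function $h$ supported on $[-1,1]$ with
$$\mathbb E[h(t)t^i]=M_i\quad(0\le i\le J),\qquad |h|\le C_J\max_i|M_i|.$$
Indeed, the Gram matrix of $1,t,\dots,t^J$ on $[-1,1]$ is invertible, so a restricted polynomial works. We call $h$ the *corrector* with these moments.

**Definition 1.** Let $m\le d^A$ and $1\le r^2\le A\log d$. A random vector $u\in\mathbb R^d$ is *dispersed* if $|u|\le r$ and, for an independent copy $u'$ and some integer $2\le j\le A$,
$$m\,\mathbb E\langle u,u'\rangle^4\le d^{-\alpha},\qquad m\,e^{r^2/2}\,\mathbb E\langle u,u'\rangle^{2j}\le d^{-\alpha}.\tag{1}$$

**Lemma 2.** *If $u$ is dispersed, so is $Tu$ for every contraction $T$. Moreover $|\mathbb Eu|=\varepsilon$ and $\|\mathbb Euu^\top\|=\varepsilon$.*

*Proof.* We have $\mathbb E\langle u,u'\rangle^i=|\mathbb Eu^{\otimes i}|^2$, and $T^{\otimes i}$ is a contraction. For the last two claims, take $i=1,2$ and use (1). ∎

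In the rest of this appendix, $u$ is dispersed, $y\sim\mathcal N(0,I_d)$ is independent of $u$, and
$$\beta=\frac{\alpha}{24j},\qquad\tau=e^{r^2/2}d^{\alpha/4}.$$

### A.2 High-degree ridge functions are invisible at low rank

The next lemma produces the perplexity threshold. Its proof combines two known ideas. Functions that match Gaussian moments decorrelate along nearly orthogonal directions (Diakonikolas et al., 2017), and subspace embeddings need only limited independence (Nelson & Nguyen, 2013).

**Lemma 3.** *There is an integer $J=J(A,\alpha)$ with the following property. Let $\phi(u,y)=\phi_u(\langle u,y\rangle/|u|)$, with $\phi=0$ when $|u|<d^{-\beta}$. Suppose that each $\phi_u$ is supported on $[-\Lambda,\Lambda]$ and satisfies*
$$|\phi_u|\le\tau,\qquad\mathbb E|\phi_u(t)|\le\Lambda,\qquad\mathbb E[\phi_u(t)t^i]=0\quad(0\le i\le J).$$
*Then $\mathbb E[\phi G^2]=\varepsilon$ for every $G(u,y)$ of rank at most $3m$ with $\|G\|_q\le1$.*

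*Proof.* **Step 1: Writing $\phi$ as a difference of sampling probabilities.** The positive and negative parts $\phi_u^\pm$ have the same Gaussian moments up to order $J$, all at most $\Lambda$ in size. Let $h_u$ be the corrector with these moments. Choose a polylogarithmic $\Lambda_0\ge1$ with $|h_u|\le\Lambda_0$ for all $u$. Set
$$\pi=\frac1{\tau+2},\qquad\chi_u^\pm=\pi\Big(1+\frac{\phi_u^\pm-h_u}{\Lambda_0}\Big)\in[0,1].$$
Each $\chi_u^\pm-\pi$ is orthogonal to the polynomials of degree at most $J$, and
$$\phi_u=\frac{\Lambda_0}{\pi}\big[(\chi_u^+-\pi)-(\chi_u^--\pi)\big].\tag{2}$$

**Step 2: Passing to a nearly orthogonal sample.** Draw $N=\lceil md^{\alpha/4}/\pi\rceil$ independent copies $u_1,\dots,u_N$ of $u$. Then
$$\mathbb E[\phi G^2]=\mathbb E\,\frac1N\sum_i\phi(u_i,y)G(u_i,y)^2 .$$
Given the sample, the vectors $(G(u_i,y))_{i\le N}$ lie in a subspace of dimension at most $3m$ that does not depend on $y$. Taking an orthonormal basis of it, write
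$$G(u_i,y)=\langle a_i,F(y)\rangle,\qquad\sum_ia_ia_i^\top=I,\qquad|F(y)|^2=\sum_iG(u_i,y)^2.$$

Call $i$ *bad* if $|a_i|^2>\vartheta:=\pi d^{-\alpha/8}$, or if $|\langle u_i,u_{i'}\rangle|>d^{-3\beta}$ for some $i'\ne i$. Since $\sum_i|a_i|^2\le3m$, the first condition holds for at most a fraction $3d^{-\alpha/8}$ of the indices. By Markov's inequality and (1), the second has probability at most
$$Nd^{6\beta j}\,\mathbb E\langle u,u'\rangle^{2j}\le4d^{-\alpha/4}.$$
Badness does not depend on $y$. For a uniform index $i$, the weight $\phi(u_i,y)\mathbf 1_{i\text{ bad}}$ therefore has $L^1$ norm $\varepsilon$. By Lemma 1, the bad indices contribute $\varepsilon$.

Fix the sample. Let $\mathcal G$ be the set of indices that are not bad and have $|u_i|\ge d^{-\beta}$. For $i\in\mathcal G$, the standard normal variables $t_i=\langle u_i,y\rangle/|u_i|$ have pairwise correlations at most $d^{-\beta}$ in absolute value.

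**Step 3: Limited independence.** Fix a sign in (2). Given $y$, let $I_i$, $i\in\mathcal G$, be independent Bernoulli variables with means $\chi^\pm_{u_i}(t_i)$. Fix an even constant $l$ with $(5m)^{1/l}\le d^{\alpha/64}$. We claim that every nonempty $S\subset\mathcal G$ with $|S|\le l$ satisfies
$$\Big|\mathbb E\prod_{i\in S}(I_i-\pi)\Big|\le\rho^{J+1},\qquad\rho=2\sqrt l\,d^{-\beta}.\tag{3}$$

Conditioning on $y$ replaces each $I_i$ by $\chi^\pm_{u_i}(t_i)$. Pick $i\in S$. The projection of $t_i$ on the span of the other $t_{i'}$, $i'\in S$, has variance at most $ld^{-2\beta}/(1-ld^{-\beta})\le\rho^2$. Conditioning on those variables thus shrinks the degree-$n$ Hermite component of a function of $t_i$ by a factor of at most $\rho^n$. The function $\chi^\pm_{u_i}-\pi$ has norm at most 1 and no component of degree at most $J$. The other factors are bounded by 1, so (3) follows.

**Step 4: Matrix concentration.** Let $X=\sum_{i\in\mathcal G}(I_i-\pi)a_ia_i^\top$. Let $X'$ be the same sum with fully independent Bernoulli($\pi$) variables.

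The matrix Bernstein inequality (Tropp, 2012, Thm. 1.4) concerns independent, centered, symmetric $n\times n$ matrices $Y_i$ with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le V$. It states that
$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge\nu\Big)\le2n\exp\Big(-\frac{\nu^2/2}{V+R\nu/3}\Big).$$
With $R=\vartheta$, $V=\pi\vartheta$ and $\nu=\pi d^{-\alpha/32}$, it gives $\Pr(\|X'\|\ge\nu)\le6m\exp(-\frac38d^{\alpha/16})$. We always have $\|X'\|\le1$, and both $N$ and $1/\nu$ are at most $d^{3A}$. Hence $\mathbb E\operatorname{tr}X'^{\,l}\le4m\nu^l$.

Now expand $\operatorname{tr}X^l$ into at most $N^l$ terms. Each is a product of powers $(I_i-\pi)^n$, with a coefficient at most 1 in absolute value. Since $I_i\in\{0,1\}$, we can write $(I_i-\pi)^n=b_n+b_n'(I_i-\pi)$ with $|b_n|,|b_n'|\le1$. Thus (3) gives
$$|\mathbb E\operatorname{tr}X^l-\mathbb E\operatorname{tr}X'^{\,l}|\le(2N)^l\rho^{J+1}.$$
Choose $J$ with $\beta(J+1)>6Al$. The right side is then at most $\nu^l$, so
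$$(\mathbb E\|X\|^2)^{1/2}\le(5m)^{1/l}\nu\le\pi d^{-\alpha/64}.$$

**Step 5: Conclusion.** We have
$$\sum_{i\in\mathcal G}\big(\chi^\pm_{u_i}(t_i)-\pi\big)G(u_i,y)^2=F(y)^\top\,\mathbb E[X\mid y]\,F(y).$$
The bound of Step 4 holds for every sample. Averaging over the sample and $y$ gives $\mathbb E(|F|^2/N)^2\le\|G\|_4^4\le1$. By (2) and Cauchy–Schwarz, the indices in $\mathcal G$ contribute at most $2\Lambda_0d^{-\alpha/64}=\varepsilon$. ∎

### A.3 An approximate Pythagorean identity

**Proposition 1.** *Let $L(u,y)$ have rank at most $m$, with $\mathbb Ee^L=1$ and $\|L\|_q\le B$ for some $B\ge1$. Let $\Pi$ be an orthogonal projection of rank at most $m$. Put*
$$\zeta=\Pi u,\qquad\Delta=L-\log p_\zeta,\qquad\mathcal D=\mathbb E[p_\zeta\,\psi(\Delta)]\ge0.$$
*Then*
$$\mathbb E[p_uL]=\tfrac12\mathbb E|\zeta|^2-\mathcal D+\mathbb E[\langle u-\zeta,y\rangle L]+B\varepsilon,\tag{4}$$
$$\mathbb E\Delta^2\le\Lambda B\,\mathcal D+B^2\varepsilon.\tag{5}$$

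*Proof.* We first show that every dispersed $u$ satisfies
$$\mathbb E\big[(p_u-1-\langle u,y\rangle)L\big]=B\varepsilon.\tag{6}$$
In Lemma 3 and in Steps 1–2, the low-rank function may depend on an underlying variable of which the dispersed vector is a function. The proofs are unchanged: one samples the underlying variable. In particular, they apply to $\zeta$, which is dispersed by Lemma 2.

Write $s=|u|$ and $t=\langle u,y\rangle/s$. The Hermite expansion $p_u=\sum_is^i\mathrm{He}_i(t)/i!$ gives
$$p_u-1-\langle u,y\rangle=R+U,$$
where $R$ collects the degrees $2,\dots,J$ and $U$ the degrees above $J$.

**Step 1: Low degrees.** This step is a kernel linearization in the spirit of El Karoui (2010). View $R$ and $L$ as integral operators. Hermite orthogonality gives
$$\mathbb E_y[R(u,y)R(u',y)]=\sum_{i=2}^J\frac{\langle u,u'\rangle^i}{i!}.$$
So the Schatten norm satisfies $\|R\|_{S_4}^4\le\Lambda\,\mathbb E\langle u,u'\rangle^4$. By Hölder's inequality for Schatten norms, the rank bound and (1),
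$$|\mathbb E[RL]|\le\|R\|_{S_4}\|L\|_{S_{4/3}}\le\|R\|_{S_4}\,m^{1/4}\|L\|_2=B\varepsilon.$$

**Step 2: High degrees.** If $s<d^{-\beta}$, then $\|U(u,\cdot)\|_2=\varepsilon$, so these $u$ contribute $B\varepsilon$. For the other $u$, let
$$T=r+\frac{\alpha\sqrt{\log d}}{8\sqrt A}.$$
On $|t|\le T$ we have $p_u\le e^{rT-r^2/2}\le e^{r^2/2}d^{\alpha/8}$. The tail bounds for $\mathcal N(s,1)$ and $\mathcal N(0,1)$ give
$$\mathbb E_y\big[|U|(1+|t|)^J\mathbf 1_{|t|>T}\big]=\varepsilon.$$
Let $\phi_u$ be $U\mathbf 1_{|t|\le T}$ plus the corrector with the moments of $U\mathbf 1_{|t|>T}$. Then $\phi$ satisfies the hypotheses of Lemma 3. On these $u$, the difference $U-\phi$ has $L^1$ norm $\varepsilon$ and $L^2$ norm $d^{O(1)}$. By Lemma 1, replacing $U$ by $\phi$ costs $B\varepsilon$.

Finally, $L/B=G_+^2-G_-^2$ with $G_\pm=(L/B\pm1)/2$. Lemma 3 gives $\mathbb E[\phi L]=B\varepsilon$, which proves (6).

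**Step 3: Proving (4).** Subtract (6) for $\zeta$ from (6) for $u$. Then use the identity $\mathcal D=\frac12\mathbb E|\zeta|^2-\mathbb E[p_\zeta L]$, which follows from $\mathbb Ee^L=1$.

**Step 4: Proving (5).** The function $\Delta$ has rank at most $2m+1$, and $\|\Delta\|_q\le\Lambda B$. Since $\psi(s)\ge s^2/(2+|s|)$ for all real $s$, Lemma 1 gives
$$\mathbb E[p_\zeta\Delta^2]\le\Lambda B\,\mathcal D+B^2\varepsilon.\tag{7}$$
It remains to remove the weight $p_\zeta$. Where $|\zeta|<d^{-\beta}$, we have $\|p_\zeta-1\|_2=\varepsilon$, so removing it costs $B^2\varepsilon$.

Elsewhere, put $s=|\zeta|$ and $t=\langle\zeta,y\rangle/s$. Let $h$ be the corrector with moments $M_i=\mathbb E_y[(t-s)^i\mathbf 1_{|t|\le T}]$, so that $|h|\le\Lambda$. Define
$$\phi_\zeta(t)=e^{st-s^2/2}\,h(t-s)-\mathbf 1_{|t|\le T}.$$
The exponential factor shifts the Gaussian mean to $s$. Hence $\mathbb E_y[\phi_\zeta(t)(t-s)^i]=0$ for $i\le J$. Also $|\phi_\zeta|\le\Lambda e^{r^2/2+r}\le\tau$ and $\mathbb E_y|\phi_\zeta|\le\Lambda$.

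Lemma 3 now gives $\mathbb E[\phi\Delta^2]=B^2\varepsilon$. Restricted to $|\zeta|\ge d^{-\beta}$, this implies
$$\mathbb E[\mathbf 1_{|t|\le T}\Delta^2]\le\Lambda\,\mathbb E[p_\zeta\Delta^2]+B^2\varepsilon.$$
The event $|t|>T$ contributes $B^2\varepsilon$ by Lemma 1. Combining these bounds with (7) proves (5). ∎

## B The perplexity threshold in the cluster-centric DGP

### B.1 Comparison with Gaussian clusters

Put $u=u_c=rv_c$ and $P_0=Ke^{-r^2/2}$. Let $\mathbb E_0$ denote the reference law under which $c$ is uniform, $y\sim\mathcal N(0,I_d)$ is independent of $c$, and $z=y/|y|$. Norms refer to this law unless stated otherwise.

We use the standard bound for the uniform distribution on the sphere,
$$\mathbb E_0e^{\sqrt d\langle a,z\rangle}\le e^{|a|^2/2}.\tag{8}$$
The true law of $(z,c)$ has density $\tilde p=e^{\sqrt d\langle u,z\rangle}/N_0$, where $1\le N_0\le e^{r^2/2}$. The true marginal $\mu$ of $z$ has density $\tilde Z=\mathbb E_c\tilde p$. By (8) and Jensen's inequality, $\|\tilde p\|_2$, $\|\tilde Z\|_2$ and $\mathbb E_0\tilde Z^{-1}$ are all at most $e^{r^2}$. Cauchy–Schwarz then shows that every $B$-bounded classifier satisfies
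$$\|L\|_q\le e^AB.\tag{9}$$

If $|a|\le r$ and $y$ is Gaussian with identity covariance and mean of norm at most $r$, then
$$\mathbb E\big(\langle a,y\rangle-\sqrt d\langle a,z\rangle\big)^2\le\Lambda/d.\tag{10}$$
Indeed, the difference is $\langle a,y\rangle\cdot|y|^{-1}\cdot(|y|-\sqrt d)$. The three factors have $L^6$ norms at most $\Lambda$, $O(d^{-1/2})$ and $\Lambda$.

**Lemma 4.** *Under Assumptions 1:*

1. *For every class, $\mathbb E_y|\tilde p-p_u|=\varepsilon$.*
2. *$\log\mathcal P=\log\max(1,P_0)+O(\sqrt{\log d})$.*
3. *If $P_0\ge d^{\alpha/2}$, then $\|\tilde Z-1\|_1=\varepsilon$.*
4. *If $n\ge d^{\alpha/2}\mathcal P$, the true class has posterior $P(c\mid z)<1/n$ with probability $\varepsilon$.*

Item 3 is a soft-covering statement (cf. Han & Verdú, 1993).

*Proof.* **Item 1.** Since $\log N_0\le r^2/2$, the KL divergence of $p_u$ from $\tilde p$ is at most the mean of $\langle u,y\rangle-\sqrt d\langle u,z\rangle$ under $\mathcal N(u,I)$. Apply (10) and Pinsker's inequality.

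**Item 2.** Let $P_G$ and $H_G$ be the posterior and conditional entropy of the Gaussian model $y\mid c\sim\mathcal N(u_c,I)$. A conditional entropy is a minimal log-loss. Mixing a predictor with the uniform one at weight $1/d$ costs at most $2/d$, and bounds its pointwise loss by $\log(Kd)$. Item 1 therefore gives $H_G=\log\mathcal P+\varepsilon$.

Given $c$, let $t=\langle v_c,y\rangle\sim\mathcal N(r,1)$. For $c'\ne c$, direct integration gives $\mathbb E[p_{u_{c'}}\mid c,t]\le e^{\varrho r|t|}$. Hence
$$\mathbb E\big[1/P_G(c\mid y)\,\big|\,c,t\big]\le1+P_0e^Y,\qquad Y=\varrho r|t|-r(t-r).\tag{11}$$
Jensen's inequality gives
$$H_G\le\mathbb E\log(1+P_0e^Y)\le\log(1+P_0)+O(r).$$
Conversely, $H_G\ge0$, and with $Z=\mathbb E_cp_{u_c}$,
$$H_G=\log P_0+\mathbb E_0[Z\log Z]\ge\log P_0 .$$

**Item 3.** The last two displays give $\mathbb E_0[Z\log Z]\le\mathbb EY+\mathbb E\log(1+e^{-Y}/P_0)$. Use $\log(1+x)\le x^s/s$ with $s=\alpha/(2A)$, and $\varrho\le d^{-\alpha/4}$. This yields
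$$\mathbb E_0[Z\log Z]\le\varrho r(r+1)+s^{-1}P_0^{-s}e^{s^2r^2/2}=\varepsilon.$$
Pinsker's inequality and item 1 finish the proof.

**Item 4.** Let $n'=2d^{\alpha/4}\max(1,P_0)$. The event $Y>\frac\alpha8\log d$ has probability $\varepsilon$. By (11) and Markov's inequality, the list $\{c:P_G(c\mid y)\ge1/n'\}$ misses the true class with probability $\varepsilon$. By item 1, this also holds under $\tilde p$. The list has at most $n'$ members, so those with $P(c\mid z)<1/n$ have total posterior mass at most $n'/n$. This is $\varepsilon$ by item 2. ∎

### B.2 Proof of Theorem 1

**Step 1: The cluster vectors are dispersed.** Lemma 4(2) gives $P_0\ge kd^{2\alpha/3}$. For every $j$,
$$\mathbb E\langle u,u'\rangle^{2j}\le r^{4j}(1/K+\varrho^{2j}).$$
Take $j=2$ for the first inequality of (1). For the second take $j=\lceil2A/\alpha\rceil$, so that $\varrho^{2j}\le1/K$. Thus $u$ is dispersed for $m=k+1$, after replacing $\alpha$ by $\alpha/2$ and enlarging $A$. Lemma 4(3) also applies.

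**Step 2: Choosing the subspace.** Take any $B$-bounded classifier. Its function $L$ has rank at most $k+1$, and $\mathbb E_0e^L=1$. With bars denoting averages over classes, write
$$L=\langle w_c-\bar w,f\rangle+\bar L(z).$$
The vectors $\mathbb E_y[y\,\langle w_c-\bar w,f\rangle]$ span a space of dimension at most $k$. Let $\Pi$ project onto it. By Bessel's inequality, (9) and Lemma 2,
$$\mathbb E_0[\langle u-\Pi u,y\rangle L]=\big\langle(I-\Pi)\bar u,\;\mathbb E_0[y\bar L]\big\rangle=B\varepsilon.$$

**Step 3: Decomposing the loss.** We have $\log K-\mathcal L=\mathbb E_0[\tilde pL]$. By Lemmas 1 and 4(1), this equals $\mathbb E_0[p_uL]+B\varepsilon$. Then (4) gives
$$\mathcal L=\log K-\tfrac12\operatorname{tr}(\Pi\Sigma)+\mathcal D+B\varepsilon.\tag{12}$$
Since $\mathcal D\ge0$ and $\operatorname{tr}(\Pi\Sigma)\le\sum_{i\le k}\lambda_i$, we obtain $\mathcal L\ge\mathcal L_k-B\varepsilon$.

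**Step 4: A matching affine encoder.** Let $\Pi_*$ project on the leading $\min(k-1,d)$ eigenvectors of $\Sigma$. The coordinates of $\Pi_*z$ and a constant feature realize the logits
$$\ell=\sqrt d\langle\Pi_*u,z\rangle-\tfrac12|\Pi_*u|^2.$$
Put $a(z)=\log\mathbb E_ce^\ell$, so that $L=\ell-a$ and $|a|\le\max_c|\ell|$. By (8) and $K^{1/\log d}\le e^A$, both $\ell$ and $a$ have $L^{2\log d}$ norm $O(\log d)$. Cauchy–Schwarz with $\|\tilde Z\|_2\le d^A$ shows that this classifier is $O(\log d)$-bounded.

Lemmas 1 and 4, together with (8) and (10), give
$$\mathbb E_0[\tilde p\,\ell]=\tfrac12\operatorname{tr}(\Pi_*\Sigma)+\varepsilon,\qquad\mathbb E_0[\tilde Za]=\mathbb E_0a+\varepsilon\le\log\mathbb E_0e^\ell+\varepsilon\le\varepsilon.$$
Since $\lambda_k=\varepsilon$ by Lemma 2, the loss is at most $\mathcal L_k+\varepsilon$. This proves (a).

**Step 5: Linearity of near-optimal logits.** If $\mathcal L\le\mathcal L_k+\delta$, then (12) gives the trace bound in (b) and $\mathcal D\le\delta+B\varepsilon$. Hence (5) yields $\mathbb E_0\Delta^2\le\Lambda B\delta+B^2\varepsilon$.

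By (10), we may replace $\langle\Pi u,y\rangle$ in $\Delta$ by $\kappa\langle v_c,\Pi z\rangle$. By Lemmas 1 and 4(3), we may then replace the uniform law of $z$ by $\mu$. Let $D(z,c)$ be the expression inside the variance in (b). It differs from the modified $\Delta$ by a function of $z$ alone, so
$$\mathbb E_\mu\operatorname{Var}_cD\le\Lambda B\delta+B^2\varepsilon.\tag{13}$$

**Step 6: The probe.** Let $\Gamma=\operatorname{Cov}_c(v_c)$. By the form of $D$, there are $M$ and $b$, independent of $z$, with
$$e(z):=\kappa^{-1}\Gamma^{-1}\operatorname{Cov}_c(v_c,D)=Mf(x)+b-\Pi z.$$
Bessel's inequality gives $\kappa^2e^\top\Gamma e\le\operatorname{Var}_cD$, and $\kappa^2\Gamma\succeq I/A$. So (13) bounds $\mathbb E|e|^2$.

If $k\ge d$, the trace bound reads $\operatorname{tr}((I-\Pi)\Sigma)\le2\delta+B\varepsilon$. Since $\Sigma\succeq I/(Ad)$,
$$\mathbb E_\mu|z-\Pi z|^2\le\frac{\operatorname{tr}(I-\Pi)}d+\|\tilde Z-1\|_1\le2A\delta+B\varepsilon.$$

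Finally, choose $\eta$ so small that every error $B^2\varepsilon$ above is at most $d^{-\eta}$ when $B\le d^\eta$. This proves (b) and (c). ∎

### B.3 Proof of Theorem 2

In Steps 1–4, $\|\cdot\|$ denotes the norm of $L^2(\mu)$.

**Step 1: Sparse logits.** Let $n=kd^{-\alpha/2}$, so that $d^{\alpha/2}\mathcal P\le n\le Kd^{-\alpha/2}$. Call a class *popular* if
$$\mu\big(P(c\mid z)\ge1/n\big)>d^{\alpha/4}n/K.$$
These probabilities sum to at most $n$, so at most $Kd^{-\alpha/4}$ classes are popular.

Call $c$ *listed* at $z$ if it is not popular and $P(c\mid z)\ge1/n$. By Lemma 4(4), the true class is listed with probability $1-\varepsilon$. Put $\sigma_c(z)=\log(Kd\,P(c\mid z))$ for listed classes and $\sigma_c(z)=0$ otherwise. Then
$$0\le\sigma_c\le\log(Kd),\qquad|\sigma(z)|^2\le\Lambda n,\qquad\|\sigma_c\|=\varepsilon.$$

**Step 2: Removing the linear part.** Let $a_c$ be the $L^2(\mu)$ projection of $\sigma_c$ on the affine functions of $z$. The vector $\tilde\sigma=\sigma-a$ is exactly uncorrelated with $z$.

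To bound $a_c$, let $e$ be a unit vector. By Lemma 4(1) and (10), within each class $\sqrt d\langle e,z\rangle$ can be coupled to a normal variable of variance 1 so that they differ by $\varepsilon$ with probability $1-\varepsilon$. Its variance under $\mu$ is therefore at least $1/2$. By (8) and Cauchy–Schwarz,
$$\mu\big(\sqrt d\,|\langle e,z\rangle|>t\big)\le2e^{r^2-t^2/4}.$$
These two facts imply that every affine function $h$ satisfies
$$\sup|h|\le O(\sqrt d)\,\|h\|,\qquad\mu\big(|h|>(\log d)^2\|h\|\big)\le e^{-(\log d)^3}.$$
Apply this to each $a_c$, using $\|a_c\|\le\|\sigma_c\|$. Outside a set of measure $Ke^{-(\log d)^3}$, we obtain $\max_c|a_c|=\varepsilon$ and $|\tilde\sigma|\le\Lambda\sqrt n$.

**Step 3: Compression.** Draw the entries of all $w_c$ independently and uniformly from $\{\pm k^{-1/2}\}$. Define
$$f(g(z))=\sum_c\tilde\sigma_c(z)\,w_c .$$
Then $\operatorname{Cov}(f,z)=0$ for every draw, and the logits are
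$$\ell_c=\tilde\sigma_c+\sum_{c'\ne c}\tilde\sigma_{c'}\langle w_c,w_{c'}\rangle.$$
For fixed $z$ and $w_c$, the last sum is a Rademacher sum of variance at most $|\tilde\sigma|^2/k$. By Hoeffding's inequality, its absolute value exceeds $(\log d)^2|\tilde\sigma|/\sqrt k$ with probability at most $2e^{-(\log d)^4/2}$.

By a union bound and Fubini's theorem, some head satisfies $\max_c|\ell_c-\sigma_c|=\varepsilon$ outside a set of measure $2Ke^{-(\log d)^3}$. On that set the logits are at most $d^{O(1)}$. It therefore contributes $\varepsilon$ both to the loss and to the $L^{\log d}$ norm of $L$. In particular, the classifier is $O(\log d)$-bounded.

**Step 4: The loss.** We have $\sum_ce^{\sigma_c}\le Kd+K$. Off the exceptional set, every listed class thus has $Q(c\mid x)\ge e^{-\varepsilon}P(c\mid z)$, and every class has loss $O(\log d)$. The true class is unlisted with probability $\varepsilon$, so $\mathcal L\le\log\mathcal P+\varepsilon$. This proves (a).

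**Step 5: Affine encoders.** For an affine encoder, let $\Pi$ project on the row space of its linear part. Then $L$ depends only on $(c,\Pi y,|y-\Pi y|)$. Under the reference law, the conditional expectation of $p_u$ given these variables is $\bar p=p_{\Pi u}R$. Here $R$ is the average of $p_\xi$ over the sphere $\{\xi\in\ker\Pi:|\xi|=|u-\Pi u|\}$.

For independent points $\xi,\xi'$ of this sphere, (8) in dimension $\dim\ker\Pi\ge d/2$ gives $\mathbb E_yR^2=\mathbb Ee^{\langle\xi,\xi'\rangle}\le e^{r^4/d}$. Since $\mathbb E_0e^L=1$, Gibbs' inequality yields
$$\mathbb E_0[p_uL]=\mathbb E_0[\bar pL]\le\mathbb E_0[\bar p\log\bar p]\le\tfrac12\operatorname{tr}(\Pi\Sigma)+r^4/d.$$
By Lemmas 1 and 4(1), the left side equals $\log K-\mathcal L+B\varepsilon$. This proves (b). ∎

## C Proof of Theorem 3

Apply Appx. A with $u=z$, $y=v$ and $m=k+1$, adjusting $(A,\alpha)$ by constant factors. The excess loss is
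$$\mathcal E=\tfrac12\mathbb E|z|^2-\mathbb E[p_zL].$$

The vectors $a\in\mathbb R^k$ with $\langle w(\cdot),a\rangle\in L^2(\gamma)$ form a subspace, which contains $f(x)$ almost surely. Define $Ma=\mathbb E_\gamma[v\,\langle w(v),a\rangle]$ on this subspace, and $M=0$ on its orthogonal complement. Then $\mathbb E_\gamma[vL(z,v)]=Mf(x)$.

Let $\Pi$ project on the range of $M$. The term $\mathbb E[\langle z-\Pi z,v\rangle L]$ in (4) vanishes, so
$$\mathcal E=\tfrac12\mathbb E|z-\Pi z|^2+\mathcal D+B\varepsilon\ge\mathcal E_k-B\varepsilon.$$
Conversely, let $\Pi_*$ project on the top $k$ eigenvectors of $\mathbb Ezz^\top$. The classifier $L=\log p_{\Pi_*z}$ has width $k$, is $O(\log d)$-bounded, and has $\mathcal E=\mathcal E_k$.

If $\mathcal E\le\mathcal E_k+\delta$, the last display gives the stated bound on $\mathbb E|z-\Pi z|^2$ and $\mathcal D\le\delta+B\varepsilon$. Then (5) gives $\mathbb E\Delta^2\le\delta'$. Finally, $Mf(x)-\Pi z=\mathbb E_\gamma[v\,\Delta(z,v)]$, so Bessel's inequality gives $\mathbb E|Mf(x)-\Pi z|^2\le\mathbb E\Delta^2$. ∎
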